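# Empirical Bayes for Repeated Data Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection with meta-covariates takes lists of relevant variables from earlier studies and returns another such list. We ask what happens when every study in a sequence integrates the lists of its predecessors. For high-dimensional linear regression with weakly correlated covariates, we obtain the sharp signal strength at which the $K$-th study selects the true model. The gains saturate: any subpolynomial number of studies achieves no more than pooling the data of two. We also find the exact polynomial order of the number of studies for which omissions and false positives persist. In an explicit range of parameters these errors last polynomially long, although a vote among a bounded number of the same studies, had they ignored each other, recovers the true model. Empirical and full Bayes have the same thresholds and exponents. For orthogonal designs, omissions persist under any non-degenerate prior on the coefficients.

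## 1. Introduction

A published study often leaves behind only a list of the variables that it found relevant. Rognon-Vael and Rossell (2025) show how a later study can use such lists. Membership in a list is treated as a meta-covariate, prior inclusion probabilities depend on it, and empirical Bayes learns that dependence from the current data. The resulting selection is consistent under weaker conditions than an analysis that ignores the lists.

The output of this analysis is itself a list, which the next study can use in the same way. If the method became standard, the available lists would no longer summarize separate datasets, since each would have been shaped by the earlier ones. Does such a literature converge to the true model, and how many studies does it need?

We answer this question when $s=p^{\sigma}$ out of $p$ covariates are active, their standardized effects are $\sqrt{2r\log p}$, and Zellner's prior has $\sqrt{1+gn}=p^{\alpha}$.

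- If $\sigma<\alpha$, study $K$ is consistent above an explicit threshold $r_K$ and inconsistent below it. The thresholds decrease to $1+\alpha$, which exceeds $r_1/2$.
- If $r<1+\alpha$, it takes $p^{(\sqrt{1+\alpha}-\sqrt r)^2+o(1)}$ studies for every active variable to be listed once.
- If $\sigma>\alpha$ and the signals are strong, the first study lists polynomially many inactive variables. All of them are confirmed by each of the next $s^{1-o(1)}$ studies.

The closest statistical results are those of Rognon-Vael and Rossell (2025) and Rognon-Vael, Rossell and Zwiernik (2026). The latter give nearly matching necessary and sufficient conditions for block penalties, and study transfer from source datasets. Both papers analyse a single target study. Our parameterization is the usual one for sharp thresholds in one dataset (Ji and Jin, 2012; Butucea et al., 2018).

That agents who observe earlier decisions may repeat their mistakes is the central idea of the herding literature (Banerjee, 1992; Bikhchandani et al., 1992; Smith and Sørensen, 2000). For Gaussian signals, Hann-Caruthers et al. (2018) prove that the public log-likelihood ratio grows as $\sqrt{\log t}$. Harel et al. (2021) prove that any number of agents who repeatedly observe each other's actions learn more slowly than four who share their signals, and Corollary 1 below is in that spirit. These results concern one binary state and agents who know the law of their predecessors' decisions. Here $p\to\infty$ decisions are coupled, because each study estimates the reliability of the lists, and our thresholds arise from that estimation. For evidence and models of entrenched claims in science, see Rzhetsky et al. (2006) and Nissen et al. (2016).

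Section 2 describes the mechanism informally and Section 3 defines the chain of studies. Section 4 states the results, Section 5 evaluates them in two examples, and Section 6 discusses their scope. All proofs are in the supplementary material.

## 2. Empirical Bayes with an accurate list

This section only provides intuition. Suppose that the variables are split into those listed before and those never listed. Empirical Bayes matches the prior inclusion probability in each block to the average posterior inclusion probability in that block.

If earlier studies found all but $m$ of the $s$ active variables, the unlisted block gets a prior probability of at most about $m/p$. A new variable then needs a Bayes factor of at least about $p/m$, whereas $p/s$ would have sufficed without the lists. Each discovery therefore makes the remaining ones harder.

The listed block is almost entirely active, so it gets a prior probability close to 1. Under Zellner's prior, the Bayes factor against a variable is at most $\sqrt{1+gn}$. When the list is longer than this number, the evidence for the list outweighs any possible evidence against one of its members.

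In both blocks the study judges correctly that the lists are nearly right, and as a result it reproduces their errors.

## 3. Framework

### 3.1. A chain of studies

Study $t=1,2,\ldots$ observes $y_t\sim N(X_t\theta^*,\phi I_n)$, independently of the others. The variance $\phi$ is known, and $X_t$ is a fixed $n\times p$ matrix whose columns $X_{tj}$ have squared norm $n$. Let $S=\{j:\theta^*_j\ne0\}$ and $s=|S|$.

Each study considers the set $\Gamma$ of models $\gamma\in\{0,1\}^p$ with at most $\bar s$ variables. It uses Zellner's prior $\theta_\gamma\sim N(0,g\phi(X_{t,\gamma}^TX_{t,\gamma}/n)^{-1})$. We write $\lambda=\sqrt{1+gn}$.

Study $t$ also sees the earlier lists $L_1,\ldots,L_{t-1}$. The *record* of variable $j$ is the vector indicating which of these lists contain $j$. The study uses the records to assign each variable to a block $b(j)$, and sets

$$\pi(\gamma\mid\omega)=\prod_{j=1}^p\mathrm{Bern}(\gamma_j;\omega_{b(j)}),\qquad p(y_t\mid\omega)=\sum_{\gamma\in\Gamma}p(y_t\mid\gamma)\pi(\gamma\mid\omega).$$

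The first study has a single block.

### 3.2. Empirical and full Bayes

For a fixed $\tau\in(0,1)$, study $t$ publishes

$$L_t=\Big\{j:\int\pi(\gamma_j=1\mid y_t,\omega)\,d\Pi(\omega)\ge\tau\Big\}.$$

In *empirical Bayes*, $\Pi$ is a point mass at a maximizer of $p(y_t\mid\omega)$ over the closed unit cube. In *full Bayes*, $\Pi$ has density proportional to $p(y_t\mid\omega)$. This amounts to using the Beta-Binomial prior of Scott and Berger (2010) in each block, restricted to $\Gamma$. Except in Theorem 4, each study may use either option.

Let $U_t$ be the set of variables in none of $L_1,\ldots,L_t$, and let $m_t=|S\cap U_t|$. We measure the lifetime of errors by

$$T=\min\{t:m_t=0\},\qquad R=\min\{t:L_1\not\subseteq L_t\}.$$

Thus $T$ is the time of the last true discovery, and $R$ is the first study that fails to confirm some finding of study 1.

## 4. Theory for variable selection consistency

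Limits are taken as $p\to\infty$. We use three assumptions.

**A1.** Each study uses at most $B$ blocks, where $B$ is constant, and the blocks are determined by the earlier lists. Variables with equal records share a block, and $U_{t-1}$ is a block of study $t$.

**A2.** There are constants $\sigma\in(0,1)$, $\alpha\in(0,1]$ and $r>0$ such that $s=p^{\sigma+o(1)}$, $\lambda=p^{\alpha+o(1)}$, and $n\theta_j^{*2}/\phi=2r\log p$ for all $j\in S$.

**A3.** For some $c_0>0$ we have $\bar s\ge p^{c_0}s$ and $\bar s\varrho\le p^{-c_0}$, where $\varrho=\max_{t\le p^3}\max_{i\ne j}|X_{ti}^TX_{tj}|/n$.

Assumption A1 covers the single meta-covariate "has been listed before", which we call the *two-block chain*. For a fixed number of studies it also covers one block per record.

Assumption A3 holds for orthogonal designs with $\bar s=p$. It also allows $p\gg n$. For example, take $g=1$, $\sigma<\alpha$ and independent Gaussian columns scaled to squared norm $n$. Then $\varrho\le p^{-\alpha+o(1)}$ with probability tending to 1, and one may take $\bar s=\lceil p^{(\sigma+\alpha)/2}\rceil$. The condition $\sigma<\alpha$ is the polynomial version of the sparsity assumption $s=o(\sqrt{1+gn})$ of Rognon-Vael and Rossell (2025).

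### 4.1. Consistency after $K$ studies

Define

$$a=1+\alpha,\qquad u_0=a-\sigma,\qquad u_t=u_{t-1}+(\sqrt r-\sqrt{u_{t-1}})_+^2. \tag{1}$$

For each $K\ge1$, the equation $u_K=a$ has a unique solution $r=r_K$. The sequence $r_K$ is strictly decreasing, and

$$r_1=(\sqrt{u_0}+\sqrt\sigma)^2,\qquad r_K=a\Big(1+\frac{4+o(1)}K\Big)\quad\text{as }K\to\infty. \tag{2}$$

These facts are proved in Section 8.

**Theorem 1.** *Assume A1–A3 and fix $K\ge1$.*

1. *If $r<r_K$, then $m_K=p^{a-u_K+o_P(1)}$ and $P(L_K=S)\to0$.*
2. *If $r>r_K$ and $\sigma<\alpha$, then $P(L_K=S)\to1$.*
3. *If $\sigma>\alpha$, then $P(L_K=S)\to0$ for every $r$.*

Integration does help the study that uses it. If $\sigma<\alpha$ and $r_2<r<r_1$, study 2 is consistent with the first list and inconsistent without it. This gain is identical for empirical and full Bayes, so here it does not come from plugging in an estimate of $\omega$.

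As $\alpha\downarrow\sigma$, $r_1$ approaches $(1+\sqrt\sigma)^2$, the optimal threshold for one orthogonal dataset (Butucea et al., 2018). The limit $r_K\to a$ therefore also applies to studies that are individually close to optimal.

### 4.2. Lifetime of errors

**Theorem 2.** *Assume A1–A3 and $r<a$. Then $T=p^{(\sqrt a-\sqrt r)^2+o_P(1)}$.*

The exponent does not involve $\sigma$. The time is determined by the last few active variables, which face the multiplicity correction appropriate to a single signal among $p$ candidates.

**Theorem 3.** *Assume A1–A3, $\sigma>\alpha$ and $r>\max\{2\alpha,u_0\}$. Then $|L_1\setminus S|=p^{\sigma-\alpha+o_P(1)}$, and $P(R>p^{\sigma-\eta})\to1$ for every $\eta>0$. In the two-block chain, $R=p^{\sigma+o_P(1)}$.*

For any one of these false positives, a later study's own data give a Bayes factor of $p^{-\alpha+o_P(1)}$, and the study lists the variable nonetheless. Since this also occurs under full Bayes, it is not caused by the estimate of $\omega$ reaching the boundary.

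### 4.3. Comparison with pooled and isolated studies

**Corollary 1.** *Assume A1–A3 and $\sigma<\alpha$. If $P(L_K=S)\not\to0$ for some $K=p^{o(1)}$, then the single-block analysis of the pooled data of studies 1 and 2 selects $S$ with probability tending to 1.*

One might attribute this loss to reducing each dataset to a list. The next result shows that the cause is the dependence between the lists. Call a study *isolated* if it ignores earlier lists and uses a single block.

**Proposition 1.** *Assume A2–A3 and $r>u_0$. Let*
$$k_0=\lfloor1/u_0\rfloor+1,\qquad K_0=k_0+\lfloor\sigma/(\sqrt r-\sqrt{u_0})^2\rfloor.$$
*With probability tending to 1, $S$ is the set of variables listed by at least $k_0$ out of $K_0$ isolated studies.*

Hence a bounded number of isolated studies suffices when $u_0<r<a$, and also throughout the range of Theorem 3. In those same ranges, no rule that classifies variables by their records can recover $S$ from the chain until polynomially many studies have appeared. The missed variables have the same empty record as unlisted inactive ones, and the false positives have the same perfect record as active ones.

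### 4.4. Other priors on the coefficients

Omissions persist beyond Zellner's prior. Suppose that $X_t^TX_t=nI$, that all models are allowed, and that the non-zero coefficients are a priori independent with an arbitrary common distribution. This distribution may depend on $p$ and $t$, and it may be the true distribution of the signals. We call it *non-degenerate* if the implied marginal law of $X_{tj}^Ty_t/\sqrt{n\phi}$ is at total variation distance at least $c_1$ from $N(0,1)$, for a constant $c_1>0$.

**Theorem 4.** *In this setting, assume A1, the conditions on $s$ and $\theta^*$ in A2, and $r<1$. If the studies use empirical Bayes with non-degenerate priors, then for every $\eta>0$,*
$$P\big(T>p^{\min\{(1-\sqrt r)^2,\,1-\sigma\}-\eta}\big)\to1.$$
*The same holds if an oracle sets each $\omega_b$ to the true proportion of active variables in block $b$.*

## 5. Examples

**A high-dimensional design.** Take Gaussian covariates with $n=p^{0.8}$, $s=p^{0.3}$ and $g=1$, so that $a=1.4$ and $u_0=1.1$. Here $k_0=1$, and the vote in Proposition 1 is the union of the lists. The table gives the value of $r$ above which each strategy is consistent, computed from the formulas above.

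| Number of studies $K$ | 1 | 2 | 3 | $K\to\infty$ |
|---|---|---|---|---|
| Chain | 2.55 | 2.18 | 2.01 | 1.40 |
| Union of isolated lists | 2.55 | 2.06 | 1.86 | 1.10 |
| Pooled data | 2.55 | 1.27 | 0.85 | 0 |

**Many strong signals.** Take an orthogonal design with $n=p$, $s=p^{3/4}$, $g=1$ and $r=4$. Then $k_0=K_0=2$, so the intersection of two isolated lists equals $S$ with probability tending to 1. In the two-block chain, the first study reports $p^{1/4+o_P(1)}$ false positives, and the next $p^{3/4+o_P(1)}$ studies confirm every one of them.

## 6. Discussion

A list that is a good conclusion for one study can be a poor input for the next. Learning the weight of external information does not prevent this, because the external information is in fact accurate. Proposition 1 suggests a cheap remedy: a study that integrates earlier lists should also report the list obtained from its own data alone.

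Our results are asymptotic, and the exponent in Theorem 2 is small when $r$ is close to $a$. The sharp statements assume equal signal magnitudes and weakly correlated covariates. Theorem 1 leaves open the boundaries $r=r_K$ and $\sigma=\alpha$. We analysed maximum marginal likelihood and the uniform hyper-prior. The two-step estimate and the penalized logistic estimate of Rognon-Vael and Rossell (2025) would need separate arguments.

# Supplementary material

## 7. Auxiliary results

We drop the index $t$ when discussing a single study. An event holds *with overwhelming probability* (w.o.p.) if its conditional probability given the earlier studies is $1-O(p^{-C})$ for every $C$, uniformly over $t\le p^3$ and over their outcomes. Such events hold simultaneously for all $t\le p^3$ with probability tending to 1. Constants $\varepsilon,\eta>0$ are taken small, and numbers of studies are rounded to integers.

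Let $x=X^Ty/\sqrt{n\phi}$, $\Sigma=X^TX/n$, $\mu_j=\sqrt{n/\phi}\,\theta_j^*$ and $\mu=\sqrt{2r\log p}$. Define

$$F(z)=\lambda^{-1}\exp\{(1-\lambda^{-2})z^2/2\},\qquad F_j=F(x_j)\ge1/\lambda,$$
$$d_+(v)=(\sqrt v-\sqrt r)_+^2,\qquad d_-(v)=(\sqrt r-\sqrt v)_+^2.$$

On $(0,3]$ we have $0\le d_+'\le1-\beta$, where $\beta=\min\{1,\sqrt{r/3}\}$.

### 7.1. Distributional properties and tail bounds

**Lemma 1.** *Let $G\sim N(0,1)$ and $w=p^{v-\alpha}$. Uniformly for $v$ in compact subsets of $(0,\infty)$:*

*(a) $Q(w):=P(F(G)\ge w)\sim\{w\lambda\sqrt{\pi\log(w\lambda)}\}^{-1}=p^{-v+o(1)}$.*

*(b) $P(F(\mu+G)\ge w)=p^{-d_+(v)+o(1)}$ and $P(F(\mu+G)<w)=p^{-d_-(v)+o(1)}$.*

*(c) $E\min\{1,F(G)/w\}=p^{-v+o(1)}$ and $E\min\{1,F(\mu+G)/w\}=p^{-d_+(v)+o(1)}$.*

*(d) $E[1/F(\mu+G)]=p^{\alpha-r/2+o(1)}$.*

*Proof.* We have $F(z)\ge w$ if and only if $|z|\ge z_w$, where $z_w^2=2\log(w\lambda)+o(1)$. Parts (a) and (b) follow from Mills' ratio.

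For (c), let $f_0$ be the standard normal density. The product $F(z)f_0(z-\mu)$ is proportional to $\exp\{\mu z-z^2/(2\lambda^2)\}$. On $[-z_w,z_w]$ it is therefore at most twice its value at $z_w$, for large $p$. This interval contributes at most $4z_wf_0(z_w-\mu)=p^{-(\sqrt v-\sqrt r)^2+o(1)}$ to the expectation, and its complement is covered by (b). The case $\mu=0$ is the same.

With $c=1-\lambda^{-2}$, the expectation in (d) equals $\lambda(1+c)^{-1/2}\exp\{-c\mu^2/(2+2c)\}$. ∎

**Lemma 2.** *Let $J$ be a set of variables determined by the earlier studies.*

*(a) If $|J|\le\bar s$, there are variables $\tilde F_j=F(\mu_j+G_j)$, $j\in J$, with the $G_j$ independent $N(0,1)$ given the earlier studies, such that w.o.p. $F_j=(1+o(1))\tilde F_j$ uniformly in $j\in J$.*

*(b) Let $f(F)=\min\{1,F/w\}$, with $w>0$ determined by the earlier studies, or let $f(F)=1/(\lambda F)$. For any $J$ and any $\eta>0$, w.o.p.*
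$$\sum_{j\in J}f(F_j)\le p^\eta\Big(1+\sum_{j\in J}Ef(F(\mu_j+G))\Big).$$

*(c) W.o.p. $\max_j|x_j|\le\log p$. On that event, for large $p$, all $\gamma$ with $|\gamma|<\bar s$ and all $j\notin\gamma$ satisfy*
$$F_j/2\le p(y\mid\gamma\cup\{j\})/p(y\mid\gamma)\le2F_j.$$

*Proof.* Write $x=Ex+\xi$, where $\xi\sim N(0,\Sigma)$ and $|Ex_j-\mu_j|\le s\varrho\mu$. This gives the first claim in (c).

For (a), put $G_J=\Sigma_J^{-1/2}\xi_J$. Each coordinate of $\xi_J-G_J$ is Gaussian with standard deviation at most $\|\Sigma_J^{1/2}-I\|\le\|\Sigma_J-I\|\le\bar s\varrho\le p^{-c_0}$. Hence w.o.p. $|x_j-\mu_j-G_j|\le p^{-c_0/2}$ on $J$, and $|\log(F_j/\tilde F_j)|\le2p^{-c_0/2}\log p$.

For (b), fix $k$. By (a), every set $I$ of at most $k$ variables satisfies
$$E\prod_{j\in I}f(F_j)\le2^k\prod_{j\in I}Ef(F(\mu_j+G))+O(p^{-C}).$$
Since $0\le f\le1$, expanding the $k$-th power of the sum bounds its expectation by $C_k(1+\sum_JEf(F(\mu_j+G)))^k$. Apply Markov's inequality and take $k$ arbitrarily large.

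For (c), we have $p(y\mid\gamma)\propto\lambda^{-|\gamma|}\exp\{(1-\lambda^{-2})x_\gamma^T\Sigma_\gamma^{-1}x_\gamma/2\}$. Since $\|\Sigma_\gamma^{-1}\|\le2$, adding $j$ increases the quadratic form by
$$\frac{(x_j-\Sigma_{j\gamma}\Sigma_\gamma^{-1}x_\gamma)^2}{1-\Sigma_{j\gamma}\Sigma_\gamma^{-1}\Sigma_{\gamma j}}=\frac{(x_j+O(\bar s\varrho\log p))^2}{1-O(\bar s\varrho^2)}=x_j^2+o(1).\qquad∎$$

By Lemma 2(a), the tail estimates in Lemma 1(a)–(b) also hold for $F_j$. Moreover, distinct inactive variables $i,j$ satisfy

$$P(F_i\ge w,F_j\ge w)\le(1+o(1))Q(w)^2. \tag{3}$$

Call a study *regular* if $\max_j|x_j|\le\log p$ and every block $b$ of size $N\ge16s$ satisfies

$$\sum_{j\in b}\min\{1,12sF_j/N\}\le2s. \tag{4}$$

The active variables contribute at most $s$ to this sum. By Lemmas 1(c) and 2(b), the inactive ones contribute at most $p^\eta(1+sp^{-\alpha+o(1)})=o(s)$ w.o.p. Thus each study is regular w.o.p.

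### 7.2. Which variables a study lists

The next lemma is deterministic, and it treats empirical and full Bayes together. Locating $\omega$ through a monotone score follows Johnstone and Silverman (2004); see also Castillo and Roquain (2020). The condition in part (b) has the form of the step-up rule of Wang and Ramdas (2022).

**Lemma 3.** *Fix $\varepsilon>0$. For large $p$, the following hold in any block $b$, of size $N$, of a regular study.*

*(a) If $p^\varepsilon\le M\le N/4$ and $\sum_{j\in b}\min\{1,3MF_j/N\}\le M/2$, then every listed variable of the block has $F_j\ge\tau N/(16M)$.*

*(b) If $k\ge1$ variables of the block have $F_j\ge p^\varepsilon N/k$, then all of them are listed.*

*(c) If $k\ge1$ variables of the block have $F_j\le p^{-\varepsilon}k/N$, then none of them is listed.*

*(d) If $\sum_{j\in b}1/F_j\le N/8$, then every variable of the block with $F_j\ge p^\varepsilon/N$ is listed.*

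*Proof.* The strategy is to bound the derivative of $\ell(\omega)=\log p(y\mid\omega)$ between two monotone functions. Let $\pi_j(\omega)=\pi(\gamma_j=1\mid y,\omega)$. Direct differentiation, as in Theorem 3 of Rognon-Vael and Rossell (2025), gives
$$\partial_b\ell(\omega)=\sum_{j\in b}\frac{\pi_j(\omega)-\omega_b}{\omega_b(1-\omega_b)}.$$
Put $h(q,F)=qF/(1-q+qF)$ and, for $c>0$,
$$H_c(q)=\sum_{j\in b}\frac{h(q,cF_j)-q}{q(1-q)}=\sum_{j\in b}\frac{cF_j-1}{1+q(cF_j-1)}.$$
The function $H_c(q)$ is non-increasing in $q$ and increasing in $c$.

We use three facts about $\Pi$, conditionally on the coordinates other than $\omega_b$. Let $\delta\in(0,1)$.

- (P1) If $\partial_b\ell\le-N/2$ on $[q,1)$, then $\Pi(\omega_b>q+\delta)\le e^{-N\delta/2}$.
- (P2) If $\partial_b\ell\ge N/2$ on $(0,q]$, then $\Pi(\omega_b<q-\delta)\le e^{-N\delta/2}$.
- (P3) If $\partial_b\ell>0$ on $(0,q]$, then $\Pi(\omega_b<\delta q)\le\delta$. If $\partial_b\ell<0$ on $[1-q,1)$, then $\Pi(1-\omega_b<\delta q)\le\delta$.

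For empirical Bayes these probabilities are zero. For full Bayes, (P1) and (P2) follow by comparing the density $e^\ell$ at points $\delta$ apart, and (P3) follows from its monotonicity.

*Upper bound and part (a).* Given the other indicators, the posterior probability of $\gamma_j=1$ is zero if they already include $\bar s$ variables. Otherwise, by Lemma 2(c), it lies between $h(\omega_b,F_j/2)$ and $h(\omega_b,2F_j)$. Therefore

$$\pi_j(\omega)\le h(\omega_b,2F_j),\qquad\partial_b\ell(\omega)\le H_2(\omega_b). \tag{5}$$

Under the hypothesis of (a), $h(M/N,2F_j)\le\min\{1,3MF_j/N\}$, so $H_2(M/N)\le-N/2$. By (P1),

$$\Pi(\omega_b>2M/N)\le e^{-M/2}. \tag{6}$$

If $\omega_b\le2M/N$, then $h(\omega_b,2F_j)\le\min\{1,8MF_j/N\}$. A listed variable thus has $\tau\le8MF_j/N+e^{-M/2}$, which proves (a).

*Lower bound.* We must show that the bound $\bar s$ on the model size has a negligible effect. Let $\Omega_b=[0,8s/N]$ for blocks with $N\ge16s$, let $\Omega_b=[0,1]$ for the others, and put $\Omega=\prod_b\Omega_b$. By (4) and (6) with $M=4s$, we have $\Pi(\Omega^c)\le Be^{-2s}$.

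For $\omega\in\Omega$, the numbers $h_j=h(\omega_{b(j)},2F_j)$ sum to at most $16Bs$. By successive conditioning, the posterior probability that $\gamma$ contains a given set $I$ is at most $\prod_{j\in I}h_j$. Hence
$$\pi(|\gamma|\ge\bar s\mid y,\omega)\le(16Bs)^{\bar s}/\bar s!\le e^{-\bar s}.$$
Let $q^*=1-p^{-3}$. For $\omega\in\Omega$ we obtain

$$\pi_j(\omega)\ge(1-e^{-\bar s})h(\omega_b,F_j/2)\ge h(\min\{\omega_b,q^*\},F_j/4). \tag{7}$$

For the last inequality, write the right side as $z/(1+z)$. It suffices that $2(1+z)\le e^{\bar s}$, and this holds because $z\le p^3e^{(\log p)^2/2}$.

It follows that $\partial_b\ell\ge H_{1/4}(\omega_b)$ when $\omega\in\Omega$ and $\omega_b\le q^*$. Also, $H_{1/4}(q)>0$ implies $[0,q]\subseteq\Omega_b$, since in a block with $N\ge16s$ we have $H_{1/4}\le H_2<0$ on $[4s/N,1)$.

*Parts (b) and (c).* Put $q=k/(4N)$. In (b), the $k$ variables have $h(q,F_j/4)\ge1/2$, so $H_{1/4}(q)>0$. By (P3), with $\Pi$-probability $1-o(1)$ we have $\omega\in\Omega$ and $\omega_b\ge p^{-\varepsilon/2}q$. On that event (7) gives $\pi_j(\omega)=1-o(1)$ for these variables.

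In (c), the identity $1-h(1-q,2F)=h(q,1/(2F))$ gives $H_2(1-q)<0$ in the same way. By (P3), $1-\omega_b\ge p^{-\varepsilon/2}q$ with $\Pi$-probability $1-o(1)$. On that event (5) gives $\pi_j(\omega)=o(1)$.

*Part (d).* Here $H_{1/4}(q)\ge N-4\sum_{j\in b}1/F_j\ge N/2$ for all $q$. Let $A=p^{\varepsilon/2}$, and consider the event $\omega_b/(1-\omega_b)<N/A$.

If $N\le\sqrt A$, this event implies $\omega_b<A^{-1/2}$, and (P3) applies with $q=q^*$. If $N>\sqrt A$, it implies $1-\omega_b>\min\{1,A/N\}/2$, and (P2) gives the bound $\exp(1-\min\{N,A\}/4)$. In both cases its $\Pi$-probability is $o(1)$. Outside this event and within $\Omega$, (7) shows that a variable with $F_j\ge p^\varepsilon/N$ has posterior odds at least $A/4$. ∎

### 7.3. The threshold for new discoveries

For $0\le m\le s$, set $v(m)=a$ if $mp^{-d_+(a)}\le1$. Otherwise, let $v(m)<a$ be the solution of $mp^{-d_+(v)}=p^{a-v}$, which is unique because $v-d_+(v)$ is strictly increasing. Then

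$$mp^{-d_+(v(m))}\le p^{a-v(m)}\le\max\{m,1\}, \tag{8}$$

and the first inequality is an equality when $v(m)<a$. In particular $v(m)\ge u_0-o(1)$.

**Lemma 4.** *Fix $\varepsilon>0$. Suppose that $|U_{t-1}|\ge p/2$, and let $v=v(m_{t-1})$. W.o.p., study $t$ lists every $j\in U_{t-1}$ with $F_j\ge p^{v-\alpha+\varepsilon}$, and no $j\in U_{t-1}$ with $F_j<p^{v-\alpha-\varepsilon}$.*

*Proof.* Write $m=m_{t-1}$ and $N=|U_{t-1}|$.

For the second claim, take $M=p^{a-v+\varepsilon/2}$, which lies in $[p^{\varepsilon/2},N/4]$ by (8). Consider the sum in Lemma 3(a). By Lemma 1(c), the expectations in Lemma 2(b) add up to at most $Mp^{-\alpha+o(1)}$ over the inactive variables. Over the active ones they add up to
$$mp^{-d_+(v-\varepsilon/2)+o(1)}\le Mp^{-\beta\varepsilon/2+o(1)}.$$
The sum is thus at most $M/2$ w.o.p., and Lemma 3(a) gives the claim.

For the first claim, put $\zeta=a-v-\varepsilon+\beta\varepsilon/2$, so that $p^{v-\alpha+\varepsilon}=p^{\beta\varepsilon/2}p^{1-\zeta}$. If $\zeta\le0$, apply Lemma 3(b) with $k=1$ to each variable. If $\zeta>0$, then $v<a$. The number of $j\in S\cap U_{t-1}$ with $\tilde F_j\ge2p^{v-\alpha+\varepsilon}$ is then binomial with mean
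$$mp^{-d_+(v+\varepsilon)+o(1)}\ge p^{\zeta+\beta\varepsilon/2+o(1)}.$$
By Chernoff's bound, w.o.p. at least $p^\zeta$ variables of the block have $F_j\ge p^{v-\alpha+\varepsilon}$. Apply Lemma 3(b) to the set of all such variables. ∎

Let $V_t$ be the number of inactive variables in $L_1\cup\dots\cup L_t$, and let $\nu=\min\{t:|U_t|<p/2\}$.

**Lemma 5.** *Fix $\eta>0$. For large $p$ and $0\le t_0<K\le p^3$,*
$$E[V_{K\wedge\nu}-V_{t_0\wedge\nu}\mid y_1,\ldots,y_{t_0}]\le p^{\eta-\alpha}(K+m_{t_0}).$$
*Consequently, $P(\nu>p^k)\to1$ for every constant $k<a$.*

*Proof.* Condition on the studies before $t$, with $t\le\nu$. By Lemma 4,
$$E(V_t-V_{t-1})\le p^{1-v+\varepsilon+o(1)}=p^{\varepsilon-\alpha+o(1)}p^{a-v}.$$
If $v=a$, the last factor is 1. If $v<a$, Lemma 4 and (8) give
$$E(m_{t-1}-m_t)\ge m_{t-1}p^{-d_+(v+\varepsilon)+o(1)}\ge p^{a-v-\varepsilon+o(1)}.$$
In both cases $E(V_t-V_{t-1})\le p^{3\varepsilon-\alpha}\{1+E(m_{t-1}-m_t)\}$. Summing over $t$ proves the bound.

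Finally, $\nu\le K$ implies $V_{K\wedge\nu}\ge p/2-s$, so the last claim follows from Markov's inequality. ∎

**Lemma 6.** *Fix $t\ge0$. If $u_t\le a$, then $\max\{m_t,1\}=p^{a-u_t+o_P(1)}$. If $u_t>a$, then $P(m_t=0)\to1$.*

*Proof.* We use induction, the case $t=0$ being A2. Since $m_t$ is non-increasing, we may assume $u_{t-1}\le a$. The event $m_{t-1}=0$ has vanishing probability unless $u_{t-1}=a$, and in that case $m_t=0$ agrees with the claim. By Lemma 5, we may therefore condition on a past with $m=m_{t-1}\ge1$ and $\nu\ge t$.

Put $u=a-\log_pm$, so that $u=u_{t-1}+o_P(1)$. If $u\le r$, then $v(m)=u$. If $u>r$, then $v(m)\ge u>r$ by (8). In both cases $d_-(v(m))=d_-(u)$.

By Lemmas 4, 2(a) and 1(b), $m_t$ lies w.o.p. between two binomial variables with means
$$mp^{-d_-(v(m)\pm\varepsilon)+o(1)}=p^{a-u_t+O(\varepsilon)+o_P(1)}.$$
Markov's inequality gives the upper bounds on $m_t$. Chebyshev's inequality gives the lower bound when $u_t<a$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

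## 8. Proof of Theorem 1

We first establish the properties of $r_K$. If $r\le u_0$, then $u_t=u_0<a$ for all $t$. If $r>u_0$, the gaps $\Delta_t=r-u_t$ satisfy $\Delta_{t+1}=2\sqrt{u_t}(\sqrt r-\sqrt{u_t})>0$, and hence

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}=\frac1{2\sqrt{u_t}(\sqrt r+\sqrt{u_t})}\ge\frac1{4r}. \tag{9}$$

The map $u\mapsto u+(\sqrt r-\sqrt u)_+^2$ takes values at least $r/2$ and is non-decreasing for $u\ge r/4$. It is also strictly increasing in $r$ for $r>u$. By induction, $u_K$ is a continuous, strictly increasing and unbounded function of $r>u_0$. Thus $r_K$ exists and is unique.

We have $r_K>a$ because $u_K<r$, and $r_{K+1}<r_K$ because $u_{K+1}>u_K$. The value of $r_1$ is immediate from (1). By (9), $\Delta_t\le4r/t$, so the increments in (9) tend to $1/(4r)$ uniformly for $r\in[a,r_1]$. Therefore $K\Delta_K\to4r$ uniformly on that interval. At $r=r_K$ we have $\Delta_K=r_K-a$, which proves (2).

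Part 1 follows from Lemma 6.

For part 2, Lemma 6 gives $m_K=0$ with probability tending to 1. Lemma 5 gives the same for $V_K=0$, because $p^{\eta-\alpha}(K+s)\to0$. It remains to show that no listed variable is dropped later.

When $V_{t-1}=0$, every block of study $t$ other than $U_{t-1}$ is a subset of $S$. Since $r>a\ge2\alpha$, we may take $0<\varepsilon<r/2-\alpha$. By Lemmas 1(d) and 2(a) and Markov's inequality, such a block has $\sum_{j\in b}1/F_j\le Np^{-\varepsilon}$ with probability tending to 1. This implies both conditions of Lemma 3(d) for all its members, so they are all listed. There are at most $BK$ such blocks, and hence $P(L_K=S)\to1$.

For part 3, the case $r<r_K$ is covered by part 1. If $r\ge r_K$, then $r>a\ge\max\{2\alpha,u_0\}$. Theorem 3, proved below from the lemmas alone, shows that $L_K$ contains inactive variables with probability tending to 1. ∎

## 9. Proof of Theorem 2

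Let $\kappa=d_+(a)$, and note that $0<\kappa<a$.

*Upper bound.* By Lemma 3(b) with $k=1$, a regular study lists every variable with $F_j\ge p^{1+\varepsilon}$. For $j\in S$ this inequality has probability at least $p^{-\kappa-\varepsilon+o(1)}$, independently across studies. Taking $\varepsilon<\eta/2$ gives
$$P(T>p^{\kappa+\eta})\le s\exp(-p^{\eta/2})+o(1)\to0.$$

*Lower bound.* Let $K=p^{\kappa-\eta}$. By Lemma 5, $P(\nu>K)\to1$. We bound the probability that a study $t\le\nu$ finds all of the $m=m_{t-1}\ge1$ remaining active variables, whatever the value of $m$.

Put $u=a-\log_pm$, so that $v(m)\ge u$ by (8). By Lemmas 4 and 2(a), up to an event of probability $O(p^{-C})$, finding them all requires $\tilde F_j\ge p^{u-\alpha-\varepsilon}/2$ for each of $m$ independent variables.

If $m\le p^\varepsilon$, we use only one of them, and the probability is at most
$$p^{-d_+(a-2\varepsilon)+o(1)}\le p^{-\kappa+2\varepsilon+o(1)}.$$

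If $m>p^\varepsilon$, the probability is at most $\exp(-p^{a-u-d_-(u-\varepsilon)+o(1)})$. Since $d_-(v)\le(r-v)_+$, for $2\varepsilon<a-r$ we have
$$a-u-d_-(u-\varepsilon)\ge\min\{a-u,\ a-r-\varepsilon\}\ge\varepsilon.$$
This probability is therefore $O(p^{-C})$ for every $C$.

A union bound over $t\le K$, with $2\varepsilon<\eta$, gives $P(T\le K)\to0$. ∎

## 10. Proof of Theorem 3

The proof has three steps. We count the false positives of study 1, show that they are retained while they remain few, and show that enough new ones eventually accumulate to expose them.

*Step 1.* Since $r>u_0$, we have $v(s)=u_0+o(1)$. By Lemma 4, $V_1$ lies w.o.p. between the numbers of inactive variables with $F_j\ge p^{v(s)-\alpha\pm\varepsilon}$. These counts have means $p^{\sigma-\alpha\mp\varepsilon+o(1)}$. By (3) and Chebyshev's inequality, $V_1=p^{\sigma-\alpha+o_P(1)}$.

We also need a sharper upper bound. By (4) and Lemma 3(a) with $M=4s$, w.o.p. every variable in $L_1$ has $F_j\ge\tau p/(64s)$. Lemma 1(a) gives
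$$EV_1=O\big(s/(\lambda\sqrt{\log p})\big)=o(s/\lambda).$$

*Step 2.* Let $K=p^{\sigma-\eta}$. Since $u_1>u_0$, Lemma 6 gives $P(m_1\le sp^{-c})\to1$ for some $c>0$. Lemma 5 with $t_0=1$ then gives $V_K-V_1=o_P(s/\lambda)$. Hence $V_K=o_P(s/\lambda)$.

By Lemmas 1(d) and 2(b), each study satisfies w.o.p.
$$\sum_{j\in S}1/F_j\le\lambda p^\varepsilon(1+sp^{-r/2+o(1)})=o(s),$$
where we used $\sigma>\alpha$ and $r>2\alpha$. Also $1/F_j\le\lambda$ for every $j$. With probability tending to 1, every study $t\le K$ is therefore regular and satisfies
$$\sum_{j\notin U_{t-1}}1/F_j\le o(s)+\lambda V_K\le s/16.$$

Work on this event, together with $|L_1|\ge s/2$. Suppose that $L_1$ is contained in each of $L_1,\ldots,L_{t-1}$. Its members have equal records, so by A1 they lie in one block. This block is disjoint from $U_{t-1}$ and has size $N\ge s/2$. It satisfies $\sum_{j\in b}1/F_j\le N/8$, and all its members have $F_j\ge1/\lambda\ge p^\varepsilon/N$. Lemma 3(d) gives $L_1\subseteq L_t$. By induction, $R>K$.

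*Step 3.* Consider the two-block chain. Let $K=p^{\sigma+\eta}$ with $\eta<\min\{\alpha,1-\sigma\}$, and take $\varepsilon=\eta/5$. Again $P(\nu>K)\to1$.

For $t\le\nu$, Bonferroni's inequality and (3) show that some inactive $j\in U_{t-1}$ has $F_j\ge p^{1+\varepsilon}$ with conditional probability at least $p^{-\alpha-\varepsilon+o(1)}$. A regular study lists that variable, by Lemma 3(b). Comparison with a binomial variable gives $V_{K-1}\ge p^{\sigma-\alpha+\eta-2\varepsilon}$ with probability tending to 1.

In study $K$, each inactive variable has $F_j\le p^{\varepsilon-\alpha}$ with probability $1-o(1)$. With probability tending to 1, this inequality holds for $k\ge V_{K-1}/2$ of the previously listed inactive variables, including the smallest index in $L_1\setminus S$. Their block has size $N\le s+V_{K-1}$, so
$$k/N\ge\tfrac14\min\{1,V_{K-1}/s\}\ge p^{\eta-\alpha-3\varepsilon}=p^{2\varepsilon-\alpha}.$$
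By Lemma 3(c), none of these $k$ variables is listed. Thus $P(R\le K)\to1$. ∎

## 11. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The event $L_K=S$ implies $T\le K$, so Theorem 2 forces $r\ge a$. The pooled dataset has sample size $2n$ and satisfies A2–A3 with the same $\sigma$ and $\alpha$, and with $2r$ in place of $r$. Since $u_0>1>\sigma$,
$$r_1=a+2\sqrt{u_0\sigma}<2a\le2r.$$
Apply part 2 of Theorem 1 with $K=1$. ∎

*Proposition 1.* Apply Lemma 4 to each isolated study, with $v=u_0+o(1)$. An inactive variable is listed with probability at most $p^{-u_0+o(1)}$, and an active one is missed with probability at most $p^{-d_-(u_0)+o(1)}$. The lists are independent, so the vote makes an error with probability at most
$$p^{1-k_0u_0+o(1)}+p^{\sigma-(K_0-k_0+1)d_-(u_0)+o(1)}\to0.\qquad∎$$

## 12. Proof of Theorem 4

Now let $F$ be the ratio of the marginal density of $x_j$ under inclusion to the standard normal density. Then $EF(G)=1$ and $E|F(G)-1|\ge c_1$. The $x_j$ are independent, and the marginal likelihood factors over blocks.

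Suppose that $U_{t-1}$ contains $N_0\ge p/3$ inactive and $m\ge1$ active variables. Up to a constant, its log marginal likelihood is the concave function
$$\ell(q)=\sum_{j\in U_{t-1}}\log(1+W_j),\qquad W_j=q(F_j-1).$$
For $q\le1/2$, put $W=q(F(G)-1)$ and
$$D(q)=-E\frac W{1+W}=E\frac{W^2}{1+W}.$$
The function $D$ is continuous, $D(0)=0$, and $D(q)\ge(E|W|)^2\ge c_1^2q^2$ by the Cauchy–Schwarz inequality. Let $M=4m+p^\varepsilon$. There is therefore a $q_1=o(1)$ with $N_0D(q_1)=M$.

We have $q_1\ell'(q_1)=\sum_jW_j/(1+W_j)$, evaluated at $q=q_1$. The inactive terms lie in $[-1,1]$, with total mean $-M$ and total variance at most $2M$. By Bernstein's inequality their sum is below $-M/2$ w.o.p. The active terms add at most $m\le M/4$. Hence w.o.p. the empirical Bayes estimate in this block is below $q_1$.

Every newly listed variable then has $x_j$ in the set $\mathcal A=\{z:h(q_1,F(z))\ge\tau\}$, which does not depend on $y_t$. On $\mathcal A$ we have $q_1(F-1)\ge\tau/2$ for large $p$, so

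$$P(G\in\mathcal A)\le C_\tau D(q_1)\le3C_\tau M/p. \tag{10}$$

For the oracle, use $q_1=m/(N_0+m)$. Markov's inequality for $F(G)$ then gives the same bound $P(G\in\mathcal A)=O(M/p)$.

By (10), each study up to time $T$ adds $O(s)$ inactive variables in expectation. With probability tending to 1, the condition $N_0\ge p/3$ thus holds for all $t\le\min\{T,p^{1-\sigma-\eta}\}$.

Put $u=1-\log_pm$, so that $P(G\in\mathcal A)\le p^{-(u-\varepsilon)+o(1)}$. By the Neyman–Pearson lemma, each unlisted active variable satisfies
$$P(x_j\in\mathcal A)\le p^{-d_+(u-\varepsilon)+o(1)},\qquad P(x_j\notin\mathcal A)\ge p^{-d_-(u-\varepsilon)+o(1)}.$$
These are the two estimates used for the lower bound in Section 9, with $a$ replaced by 1. The same two cases show that study $t$ finds all remaining active variables with probability at most $p^{-(1-\sqrt r)^2+2\varepsilon+o(1)}$. A union bound over $t$ completes the proof. ∎

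## References

Banerjee, A. V. (1992). A simple model of herd behavior. *Quarterly Journal of Economics* 107, 797–817.

Bikhchandani, S., D. Hirshleifer and I. Welch (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 992–1026.

Butucea, C., M. Ndaoud, N. A. Stepanova and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Castillo, I. and E. Roquain (2020). On spike and slab empirical Bayes multiple testing. *Annals of Statistics* 48, 2548–2574.

Hann-Caruthers, W., V. V. Martynov and O. Tamuz (2018). The speed of sequential asymptotic learning. *Journal of Economic Theory* 173, 383–409.

Harel, M., E. Mossel, P. Strack and O. Tamuz (2021). Rational groupthink. *Quarterly Journal of Economics* 136, 621–668.

Ji, P. and J. Jin (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* 40, 73–103.

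Johnstone, I. M. and B. W. Silverman (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics* 32, 1594–1649.

Nissen, S. B., T. Magidson, K. Gross and C. T. Bergstrom (2016). Publication bias and the canonization of false facts. *eLife* 5, e21451.

Rognon-Vael, P. and D. Rossell (2025). Empirical Bayes for data integration. arXiv:2508.08336.

Rognon-Vael, P., D. Rossell and P. Zwiernik (2026). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584, version of February 2026.

Rzhetsky, A., I. Iossifov, J. M. Loh and K. P. White (2006). Microparadigms: chains of collective reasoning in publications about molecular interactions. *Proceedings of the National Academy of Sciences* 103, 4940–4945.

Scott, J. G. and J. O. Berger (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics* 38, 2587–2619.

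Smith, L. and P. Sørensen (2000). Pathological outcomes of observational learning. *Econometrica* 68, 371–398.

Wang, R. and A. Ramdas (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society B* 84, 822–852.
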